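# Breakdown on Intervals and Collapse in the Flat Limit for the Vectorial Kernel Orthogonal Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** This work studies the centers that the vectorial kernel orthogonal greedy algorithm (VKOGA) selects for smooth kernels. For the Gaussian kernel on a compact interval, we prove that no scalar target in the native space admits an infinite run. After finitely many steps, either the approximation is exact or the gain function has no maximum. The same holds for kernels with regular exponential spectral decay on intervals shorter than an explicit length, which is sharp for the hyperbolic secant kernel. If Hermite steps supply the missing maxima, then on an open set of sums of two univariate Gaussians the error exceeds that of the f-Greedy algorithm by an exponentially growing factor. In dimension $d\ge2$ and for any number of outputs, any fixed number of centers becomes collinear as the kernel flattens. This holds for every smooth target that is not polynomial along segments and whose modulus is maximal only in the interior.

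**Keywords** greedy approximation, kernel methods, f/P-Greedy, Hermite interpolation, flat limit, lower bounds

Greedy algorithms build a sparse approximation one term at a time. For kernel expansions, a natural rule is to add the center that most reduces the error in the native space norm. This is the f/P-Greedy algorithm of Müller [6], which Wirtz and Haasdonk [14] extended to vectorial targets as the VKOGA. The error reduction, as a function of the candidate center, is called the *gain function*. It is undefined at centers already in use. In [14] it is shown to stay bounded there, with limits that describe Hermite interpolation, and these limits are then excluded from the selection. That paper also asks how the VKOGA compares, at a given expansion size, with the f-Greedy algorithm WSOGA2 of [5]. It further suggests that clustering centers may reveal a target outside the native space.

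Later work has improved the convergence theory for f-Greedy, while the rate obtained for f/P-Greedy in [9, 13] is still $m^{-1/2}$. Wenzel, Santin and Haasdonk [12] gave a function for which the gain of a Matérn kernel has no maximum. Qian [7] restored the existence of maxima by adding kernel derivatives to the dictionary. For finite dictionaries, Soussen et al. [10] showed that neither selection rule is uniformly better at exact recovery. Yarotsky [15] proved that analytic kernels can produce clustering in a different algorithm, expected improvement.

We show that the degeneration of the VKOGA is not confined to special examples.

- For analytic kernels on intervals below an explicit length, the algorithm stops after finitely many steps for *every* scalar target (Theorem 1). For the Gaussian there is no restriction on the length. The constant is optimal for the class of kernels considered (Theorem 2).
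- For $d\ge2$ and flat kernels, the centers collapse onto a line under the conditions on the target named in the abstract (Theorem 3). For the Gaussian of width $\gamma$, an explicit target keeps an error of $1/5$ for $c\gamma^2$ steps on fine grids (Theorem 4).
- For an open set of sums of two Gaussians on an interval, we find the exact rate of the VKOGA with Hermite steps. Its loss against WSOGA2 can be $\theta^m$ for any $\theta<2$ (Theorem 5).

Section 1 provides the background and Section 2 proves the breakdown. Section 3 treats training sets and flat kernels, Section 4 compares the two algorithms, and Section 5 concludes.

## 1 Preliminaries

### 1.1 The algorithms

Let $K$ be a strictly positive definite kernel on $\mathbb R^d$ with $K(x,x)=1$ and native space $\mathcal H$ (see [11]). Let $\Omega\subset\mathbb R^d$ be compact. For a finite set $X$, let $\mathcal H^X$ be the span of the $K(x,\cdot)$, $x\in X$. The remainder $\tilde\phi_x$ is the component of $K(x,\cdot)$ orthogonal to $\mathcal H^X$. The power function is
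$$P_X(x)=\|\tilde\phi_x\|=\sup\{|v(x)| : \|v\|\le1,\ v|_X=0\}.$$
For $\boldsymbol f:\Omega\to\mathbb R^q$ and $X_m=\{x_1,\dots,x_m\}$, let $\boldsymbol f^m\in(\mathcal H^{X_m})^q$ be the interpolant. The gain function is
$$G_m(x)=\frac{|\boldsymbol f(x)-\boldsymbol f^m(x)|^2}{P_{X_m}(x)^2},\qquad\text{and}\qquad \|\boldsymbol f^{m+1}\|^2=\|\boldsymbol f^m\|^2+G_m(x_{m+1}). \tag{1}$$

**Algorithm 1 (VKOGA)** Start with $X_0=\emptyset$. While $\boldsymbol f^m\ne\boldsymbol f$, choose a maximizer $x_{m+1}$ of $G_m$ on $\Omega\setminus X_m$.

Ties are broken arbitrarily, and every resulting sequence is called a *run*. A run *breaks down* if no maximizer exists. WSOGA2 maximizes $|\boldsymbol f-\boldsymbol f^m|$ instead of $G_m$.

### 1.2 Analytic kernels and repeated centers

From here to the end of Section 3.1, let $d=q=1$ and let $\Omega$ be a compact interval of length $L>0$.

**Definition 1 (Kernels of type $\beta$)** Let $0<\beta\le\infty$. The kernel has *type* $\beta$ if $K(x,y)=\int e^{i(x-y)\xi}\varphi(\xi)\,d\xi$, where $\varphi$ is an even, positive probability density that is $C^1$ and nonincreasing on $(0,\infty)$, and
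$$-\varphi'(\xi)/\varphi(\xi)\to2\beta\qquad(\xi\to\infty).$$

The Gaussian $e^{-(x-y)^2/\gamma^2}$ has type $\infty$. The inverse multiquadrics $(1+(x-y)^2/\gamma^2)^{-s}$, $s>0$, have type $\gamma/2$. The kernel $\operatorname{sech}(x-y)$ has type $\pi/4$.

The space $\mathcal H$ consists of the real functions $v(x)=\int\hat v(\xi)e^{ix\xi}d\xi$ with $\|v\|^2=\int|\hat v|^2/\varphi<\infty$. They are holomorphic in the strip $|\operatorname{Im}z|<\beta$, and point evaluations are uniformly bounded on each smaller strip. In particular they are determined by their values on $\Omega$.

We now allow repetitions in $X=(x_1,\dots,x_m)$ and set $\omega_X(x)=\prod_i(x-x_i)$. Let $Z_X$ be the space of those $v\in\mathcal H$ for which $v/\omega_X$ is holomorphic. Put $\mathcal H^X=Z_X^\perp$, so that projection onto $\mathcal H^X$ is Hermite interpolation.

**Definition 2 (Continued remainders)** Let $u_x^X\in Z_X$ represent the functional $v\mapsto(v/\omega_X)(x)$ on $Z_X$. We define
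$$\psi_x^X=\frac{u_x^X}{\|u_x^X\|},\qquad k_X(x,y)=\langle\psi_x^X,\psi_y^X\rangle,\qquad \kappa_X(x,y)=\frac{\|u_y^{(X,x)}\|}{\|u_y^X\|}.$$

By Cauchy's formula the functional is bounded and analytic in $x$. It is nonzero because $\omega_X\chi\in Z_X$ for every real $\chi$ with $\hat\chi\in C_c^\infty$. We have $\tilde\phi_x=\omega_X(x)u_x^X$, so $\psi_x^X$ is, up to sign, the normalized remainder.

The space $Z_{(X,x)}$ is the orthogonal complement of $\psi_x^X$ in $Z_X$. The projection of $u_y^X$ onto it is $(y-x)u_y^{(X,x)}$. Hence
$$\psi_y^X=k_X(x,y)\,\psi_x^X+(y-x)\,\kappa_X(x,y)\,\psi_y^{(X,x)},\qquad k_X^2+(x-y)^2\kappa_X^2=1. \tag{2}$$
In particular $\kappa_X$ is symmetric.

### 1.3 The completed algorithm

For $f\in\mathcal H$, let $f^m$ be its projection onto $\mathcal H^{X_m}$, and set
$$h_m(x)=\langle f,\psi_x^{X_m}\rangle,\qquad g_{m+1}=\max_\Omega|h_m|.$$
Then $h_m^2$ is the continuous extension of $G_m$. Following [7], we allow the algorithm to use this extension.

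**Algorithm 2 (Completed VKOGA)** While $f^m\neq f$, append to $X_m$ a maximizer $x_{m+1}$ of $|h_m|$ on $\Omega$.

The runs of Algorithm 1 are exactly the runs of Algorithm 2 without repeated centers. We have $g_{m+1}>0$ as long as $f^m\ne f$, and $\sum g_m^2\le\|f\|^2$ by Bessel's inequality.

Pair (2) with $f$ and differentiate at $y=x=x_m$, where $\partial_yk_X=0$. This gives
$$h_{m-1}'(x_m)=\kappa_{X_{m-1}}(x_m,x_m)\,h_m(x_m). \tag{3}$$
Thus $h_m(x_m)=0$ whenever $x_m$ is an interior point of $\Omega$. This is the known double interpolation property of optimal centers, see [8] for the Hardy space.

## 2 Breakdown of the algorithm

### 2.1 Algorithm analysis

We first show that an interior center forces a later gain to grow, provided the remainders are nearly parallel.

**Lemma 1 (Growth of the gain)** *Suppose a run of Algorithm 2 has at least $m+1$ steps and $x_m$ is an interior point. With $k=k_{X_m}(x_{m+1},x_m)$ we have*
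$$|k|\,g_{m+1}\le\sqrt{1-k^2}\;g_{m+2}.$$

*Proof.* Pair (2) with $f$ for $X=X_m$, $x=x_{m+1}$ and $y=x_m$. The left side is $h_m(x_m)=0$. Therefore $|k|\,|h_m(x_{m+1})|=\sqrt{1-k^2}\,|h_{m+1}(x_m)|$, and $|h_{m+1}(x_m)|\le g_{m+2}$. □

To bound $1-k^2$ we divide out a zero. For a fixed $\varepsilon>0$ put
$$\mu(z)=\frac1z\quad(\beta=\infty),\qquad\qquad \mu(z)=e^{-\varepsilon z^2}\coth\frac{\pi z}{4\beta}\quad(\beta<\infty).$$
Consider all $v\in\mathcal H$ with $\|v\|\le1$ that have at least $m$ zeros in $\Omega$, counted with multiplicity. Let $\delta_m$ be the supremum of $\|\mu(\cdot-x)v\|$ over these $v$ and their zeros $x\in\Omega$.

**Lemma 2 (Division by a zero)** *All $\delta_m$ are finite. If $\beta=\infty$, then $\delta_m\to0$. If $\beta<\infty$, then $\limsup\delta_m\le e^{\varepsilon\beta^2}$.*

*Proof.* By translation we may take $x=0$, with the zeros in $[-L,L]$. Put $w=\mu v$. For $\xi>0$ we have
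$$\hat w(\xi)=\int\nu(\xi-\eta)\hat v(\eta)\,d\eta,$$
where $\nu$ is given as follows.

If $\beta=\infty$, then $w(z)=i\int\hat v(\eta)\int_0^\eta e^{iz\xi}\,d\xi\,d\eta$, so $\nu=i\mathbf 1_{(-\infty,0)}$.

If $\beta<\infty$, we shift the Fourier integral of $w$ below the real axis and obtain
$$\nu(s)=\frac1{2\pi}\int_{\operatorname{Im}z=-b}\mu(z)e^{-isz}\,dz.$$
This integral is independent of $b\in(0,4\beta)$. Taking $b=\beta/2$ and $b=2\beta$ gives
$$|\nu(s)|\le C\min\{e^{-\beta s/2},e^{-2\beta s}\}.$$
Taking $b=\beta$ shows that convolution with $\nu_\beta(s)=e^{\beta s}\nu(s)$ has norm $\sup_t|\mu(t-i\beta)|$ on $L_2$. This is at most $e^{\varepsilon\beta^2}$, because $|\coth(t-i\pi/4)|=1$ for real $t$.

In both cases $\hat w/\sqrt\varphi$ on $(0,\infty)$ is the image of $\hat v/\sqrt\varphi$ under the integral operator with kernel
$$A(\xi,\eta)=\nu(\xi-\eta)\sqrt{\varphi(\eta)/\varphi(\xi)}.$$
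For large $T$ write $A=A_T+A_T'$, where $A_T$ is the restriction to $\xi,\eta>T$.

The kernel $A_T'$ is square integrable. For $0<\xi\le T$ we have $|A|^2\le C\varphi(\eta)e^{\beta|\eta|}$ if $\beta<\infty$, and $|A|^2\le C\varphi(\eta)$ if $\beta=\infty$. For $\eta\le T<\xi$ we have $|A|^2\le Ce^{-\beta\xi}\varphi(\eta)$ and $A=0$, respectively. So $A'_T$ is compact.

Next put $s=\xi-\eta$. If $\beta=\infty$, then $|A_T|\le e^{-B|s|}$ with $B\to\infty$ as $T\to\infty$. If $\beta<\infty$, then for $\xi,\eta>T$
$$|A-\nu_\beta(s)|\le|\nu_\beta(s)|\,(e^{\tau|s|}-1),$$
with $\tau\to0$ as $T\to\infty$. By Young's inequality, $\limsup_{T\to\infty}\|A_T\|$ is $0$ in the first case and at most $e^{\varepsilon\beta^2}$ in the second. Since $v$ and $w$ are real, the positive frequencies carry half of their squared norms. In particular $\delta_m<\infty$.

Finally, let $v_m$ have norm at most one and at least $m$ zeros in $[-L,L]$. Weak convergence in $\mathcal H$ implies locally uniform convergence in the strip. By Hurwitz's theorem every weak limit point vanishes, so $v_m\rightharpoonup0$. The contribution of the compact operator $A_T'$ therefore tends to zero. Letting $T\to\infty$ finishes the proof. □

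**Lemma 3 (Angles between remainders)** *For a kernel of type $\beta$,*
$$\limsup_{m\to\infty}\ \sup_{X\in\Omega^m}\ \sup_{x,y\in\Omega}\sqrt{1-k_X(x,y)^2}\le\tanh\frac{\pi L}{4\beta},$$
*where the right side is $0$ for $\beta=\infty$.*

*Proof.* Let $x\ne y$, $v=\psi_y^{(X,x)}$ and $w=\mu(\cdot-x)v\in Z_X$. By (2), $|\langle v,\psi_y^X\rangle|=\sqrt{1-k_X(x,y)^2}$. By Definition 2, $\langle w,\psi_y^X\rangle=\mu(y-x)\langle v,\psi_y^X\rangle$. Thus
$$\sqrt{1-k_X(x,y)^2}\le\delta_{m+1}/|\mu(y-x)|.$$
Apply Lemma 2, and let $\varepsilon\to0$ if $\beta<\infty$. □

**Theorem 1 (Breakdown for every scalar target)** *Let $K$ have type $\beta$, and let*
$$L<L_\beta:=\frac{4\beta}{\pi}\log(1+\sqrt2).$$

1. *There is $m_0=m_0(K,\Omega)$ with the following property. In every infinite run of Algorithm 2, if $m\ge m_0$ and $g_{m+2}\le g_{m+1}$, then $x_m$ is an endpoint of $\Omega$. In particular, an endpoint is selected infinitely often.*
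2. *For every $f\in\mathcal H$ there is $N(f)$ such that every run of Algorithm 1 has fewer than $N(f)$ steps. Unless $f$ is a finite combination of translates $K(x,\cdot)$ with $x\in\Omega$, every run breaks down.*

*Proof.* The condition on $L$ says that $\tanh(\pi L/4\beta)<1/\sqrt2$. By Lemma 3 there is $m_0$ such that $k_{X_m}^2>1/2$ on $\Omega^2$ for all $m\ge m_0$. If $x_m$ is then an interior point, Lemma 1 gives $g_{m+2}>g_{m+1}$. The positive numbers $g_m$ tend to zero, so they decrease infinitely often. This proves the first part.

Algorithm 1 can use each endpoint only once, so it has no infinite run. If $f^m\ne f$, then $h_m$ is a nonzero analytic function on $\mathbb R$. It tends to zero at infinity, since $f-f^m\to0$ and $P_{X_m}\to1$ there. Hence $|h_m|$ has finitely many maximizers in $\Omega$. The tree of all runs is therefore finitely branching and has no infinite path. By König's lemma it is finite. □

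*Remark 1* If the gains $g_m$ of an infinite completed run are eventually nonincreasing, then all but finitely many steps add a derivative at an endpoint. The hypothesis $q=1$ enters through (3). For $q\ge2$, an interior maximum only makes the vectors corresponding to $h_{m-1}(x_m)$ and $h_m(x_m)$ orthogonal.

### 2.2 Sharpness of the threshold

**Theorem 2 (Exact threshold)** *Let $K(x,y)=\operatorname{sech}(x-y)$, so that $L_\beta=\log(1+\sqrt2)$. Algorithm 1 has an infinite run for some $f\in\mathcal H$ if and only if $L>\log(1+\sqrt2)$.*

*Proof.* Write $S=\operatorname{sech}$ and $T=\tanh$. We have the identity
$$K(x,y)-K(x,z)K(z,y)=T(x-z)T(y-z)K(x,y).$$
For distinct centers and $B_X=\prod_iT(\cdot-x_i)$, induction gives $\tilde\phi_x=B_X(x)B_XK(x,\cdot)$. This is the classical product formula for the Szegő kernel. Hence
$$\psi_x^X=B_XK(x,\cdot),\qquad k_X=K,\qquad h_m=(f-f^m)/B_{X_m}.$$
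If $L\le\log(1+\sqrt2)$, then $k_X\ge1/\sqrt2$. By Lemma 1, the gains of an infinite run of Algorithm 1 would be eventually nondecreasing, which is impossible.

Now let $\Omega=[-R,R]$ with $\sinh2R>1$. Choose $a\in(0,R)$ with $\lambda:=1/\sinh2a<1$. The equation
$$H(x)=S(x-a)+\lambda T(x-a)H(-x)$$
has a unique bounded solution. Eliminating $H(-x)$ gives
$$H(x)=\frac{2\coth(2a)\sinh(x+a)}{(1+\lambda^2)\cosh2x+(1-\lambda^2)\cosh2a}.$$
Since $H(-a)=0$, the equation yields $H(a)=1$ and $H'(a)=0$. The denominator is log-convex, so $(\log H)''<0$ on $(-a,\infty)$. For $x<-a$ we have $|H(x)|<H(-2a-x)$. Thus $a$ is the unique maximizer of $|H|$, and $H''(a)<0$.

This profile describes a run that alternates between $a$ and $-a$. We perturb it to make the centers distinct. Put $a_m=a+\varepsilon2^{-m}$ with $0<\varepsilon<R-a$. For a bounded sequence $b=(b_m)_{m\ge1}$, let $(H_m)_{m\ge0}$ be the unique uniformly bounded solution of
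$$H_m(x)=b_{m+1}S(x-a_{m+1})+\lambda T(x-a_{m+1})H_{m+1}(-x). \tag{4}$$
Iterating (4) gives a series whose $j$-th term is $\lambda^jb_{m+j+1}$ times a product of $j+1$ factors. These factors are bounded by one and have bounded derivatives. Hence, uniformly in $m$,
$$\|H_m\|_{C^2}\le C\|b\|_\infty,\qquad \|H_m-H\|_{C^2}\le C(\varepsilon+\|b-1\|_\infty).$$

We choose $b$ so that $H_m(-a_m)=0$ for all $m\ge0$. By (4) this means
$$b_{m+1}=\lambda\sinh(a_m+a_{m+1})\,H_{m+1}(a_m).$$
Since $H_{m+1}(a_{m+2})=b_{m+2}$, the right side equals $b_{m+2}+E_m(b)$, where $E_m$ is linear and $|E_m(b)|\le C\varepsilon2^{-m}\|b\|_\infty$. For small $\varepsilon$, the contraction principle solves
$$b_{m+1}=1+\sum_{j\ge m}E_j(b),\qquad m\ge0,$$
with $\|b-1\|_\infty\le C\varepsilon$. This $b$ has the required property.

Now (4) gives $H_m'(a_{m+1})=\lambda H_{m+1}(-a_{m+1})=0$. Since $H_m$ is uniformly $C^2$-close to $H$, the point $a_{m+1}$ is the unique maximizer of $|H_m|$ on $\Omega$ for every $m$, once $\varepsilon$ is small.

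Set $x_{m+1}=(-1)^ma_{m+1}$, $\sigma_0=1$ and $\sigma_{m+1}=(-1)^m\sigma_m$. Define
$$f=\sum_{m\ge0}\sigma_m\lambda^mb_{m+1}\,B_{X_m}K(x_{m+1},\cdot).$$
This is an orthonormal series, so $f\in\mathcal H$, and $f^m$ is the sum of its first $m$ terms. The functions $\sigma_m\lambda^{-m}h_m((-1)^mx)$ are uniformly bounded and satisfy (4), so they equal $H_m$. Hence Algorithm 1 selects the distinct points $x_1,x_2,\dots$. □

## 3 Computational aspects

### 3.1 Finite training sets

In practice the gain is maximized over a finite training set, so a maximum always exists. The breakdown then appears as a loss of stability at a fixed expansion size.

**Corollary 1 (Coalescing centers)** *Under the hypotheses of Theorem 1, let $f\in\mathcal H$ not be a finite combination of translates with centers in $\Omega$. Let $\Xi_n\subset\Omega$ be finite sets with fill distance tending to zero. Then the minimal distance among the first $N(f)$ centers selected from $\Xi_n$ tends to zero. So does the smallest eigenvalue of their kernel matrix.*

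*Proof.* Otherwise these centers converge along a subsequence to distinct points $x_1,\dots,x_{N(f)}$. The gain is jointly continuous in the centers and its argument as long as all of them are distinct. Every point of $\Omega$ is a limit of training points. Hence the limit points form a run of Algorithm 1 with $N(f)$ steps, contradicting Theorem 1. □

### 3.2 Flat kernels

We now let $d\ge2$ and allow any $q$. Flat limits of interpolation at fixed centers are well studied, see [3]. Here the centers depend on the width of the kernel.

Let $K(x,y)=\Phi((x-y)/\gamma)$, where $\Phi\in C^\infty(\mathbb R^d)$ is radial. We assume that $\Phi$ is the Fourier transform of a probability density that is bounded away from zero near the origin. This covers Gaussians and inverse multiquadrics. To avoid questions of existence, we admit every *$t$-weak run*, that is, every choice with
$$G_l(x_{l+1})\ge t\sup_{\Omega\setminus X_l}G_l$$
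for a fixed $t\in(0,1]$.

**Theorem 3 (Collapse onto a line)** *Let $\boldsymbol f\in C^\infty(\mathbb R^d,\mathbb R^q)$ satisfy two conditions:*

*(a) its restriction to a line segment is never a nonzero polynomial;*

*(b) $\max_{\partial\Omega}|\boldsymbol f|^2<t\max_\Omega|\boldsymbol f|^2$.*

*For every $m\ge2$ there are $C$ and $\gamma_0$ such that, for $\gamma\ge\gamma_0$, the first $m$ centers of every $t$-weak run lie within distance $C/\gamma$ of the line through $x_1$ and $x_2$.*

*Proof.* Put $\varepsilon=1/\gamma$. Constants are independent of the run and of $\varepsilon$, which is taken small. We use two properties of the native norm.

First, every $v\in\mathcal H$ has the form $v(x)=\tilde v(\varepsilon x)$ with $\sup|\partial^\alpha\tilde v|\le C_\alpha\|v\|$.

Second, choose a real $\chi$ with $\chi(0)=1$ and with $\hat\chi$ smooth and supported close to the origin. Then $\|(\chi Q)(\varepsilon\,\cdot)\|\le C$ for all polynomials $Q$ of degree at most $m$ with bounded coefficients.

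The center $x_1$ lies in the compact set $E=\{x\in\Omega:|\boldsymbol f(x)|^2\ge t\max_\Omega|\boldsymbol f|^2\}$. By (b) there is $\delta>0$ such that all balls of radius $2\delta$ about points of $E$ lie in $\Omega$. By (a) and compactness, on every segment of length $2\delta$ centered in $E$, the function $\boldsymbol f$ has uniform distance at least $c>0$ from the polynomials of degree less than $m$.

Choose orthonormal coordinates $x=(\xi,\eta)\in\mathbb R\times\mathbb R^{d-1}$ with $x_1=0$ and with $x_2$ on the $\xi$-axis. Write $x_i=(\xi_i,\eta_i)$ and $\omega_l(\xi)=\prod_{i\le l}(\xi-\xi_i)$. We prove by induction on $l=2,\dots,m$ that $\xi_1,\dots,\xi_l$ are distinct and
$$\eta_i=p_l(\xi_i)\ \ (i\le l),\qquad p_l=\sum_{j=2}^{l-1}b_j\varepsilon^{j-1}\omega_j,\qquad|b_j|\le C,\qquad\|\boldsymbol f^l\|\le C\varepsilon^{1-l}. \tag{5}$$
The case $l=m$ gives $|\eta_i|\le C\varepsilon$, which is the theorem.

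For $l=2$ only the norm bound needs proof. Testing with linear $Q$ gives $P_{X_1}(x)\ge c\varepsilon|x|$, and we have $|\boldsymbol f(x)-\boldsymbol f^1(x)|\le C|x|$. Now apply (1).

Assume (5) for some $l<m$, and set
$$\Gamma(\xi)=(\xi,p_l(\xi)),\qquad U(x)=\varepsilon^l|\omega_l(\xi)|,\qquad V(x)=\varepsilon|\eta-p_l(\xi)|.$$
Both $\varepsilon^l\omega_l(\xi)$ and $\varepsilon(\eta-p_l(\xi))$ are polynomials in $\varepsilon x$ with bounded coefficients, and both vanish on $X_l$. Using them as test polynomials $Q$ gives $P_{X_l}\ge c(U+V)$ on $\Omega$.

For any smooth $v$ vanishing on $X_l$, the error formula for polynomial interpolation along $\Gamma$ gives
$$|v(x)|\le|\omega_l(\xi)|\sup|(v\circ\Gamma)^{(l)}|+|\eta-p_l(\xi)|\sup|\nabla v|, \tag{6}$$
with suprema over fixed bounded sets. For every $v\in\mathcal H$ these suprema are at most $C\varepsilon^l\|v\|$ and $C\varepsilon\|v\|$. Hence $P_{X_l}\le C(U+V)$.

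By (5) we also have $(\boldsymbol f^l\circ\Gamma)^{(l)}=O(\varepsilon)$ and $\nabla\boldsymbol f^l=O(\varepsilon^{2-l})$. Applying (6) to the components of $\boldsymbol f-\boldsymbol f^l$ yields
$$\sqrt{G_l}\le C\varepsilon^{-l}\,\frac{U+\varepsilon V}{U+V}. \tag{7}$$

The arc $\Gamma([-\delta,\delta])$ lies in $\Omega$, and $P_{X_l}\le C\varepsilon^l$ on it. On $[-\delta,\delta]$, the function $\boldsymbol f^l\circ\Gamma$ is within $O(\varepsilon)$ of a polynomial of degree less than $l$, and $\boldsymbol f\circ\Gamma$ is within $O(\varepsilon)$ of $\boldsymbol f(\cdot,0)$. So $|\boldsymbol f-\boldsymbol f^l|\ge c$ somewhere on the arc, and
$$\sup\sqrt{G_l}\ge c\,\varepsilon^{-l}.$$

Comparison with (7) shows that $U+\varepsilon V\ge c(U+V)$ at $x_{l+1}$. For small $\varepsilon$ this forces $V\le CU$ there. Since $P_{X_l}(x_{l+1})>0$, we get $U>0$, so $\xi_{l+1}$ is new. The coefficient $b_l$ needed to interpolate $x_{l+1}$ has modulus $V/U\le C$. Finally, (1) and (7) give $\|\boldsymbol f^{l+1}\|\le C\varepsilon^{-l}$. This completes the induction. □

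*Remark 2* Every square integrable band-limited function satisfies (a), since it is analytic and vanishes at infinity. It also lies in the Gaussian native space for every $\gamma$. The proof further gives $\max_\Omega P_{X_m}\ge c/\gamma$, the same order as with a single center. These maxima are the quantities on which the a-posteriori bound of [14] relies.

The next result shows how long the collapse can last and that it affects the error.

**Theorem 4 (Stalling on a grid)** *Let $d\ge2$, $\Omega=[-1,1]^d$ and $K(x,y)=e^{-|x-y|^2/\gamma^2}$. Writing $x=(\xi,\eta)$, let*
$$f(x)=e^{-|x|^2/\gamma^2}\Big(\cos\frac{\pi\xi}2-\frac{\eta_1^2}4\Big)\in\mathcal H,$$
*where $\eta_1$ is the first coordinate of $\eta$. Run the VKOGA on the training set $\Xi=n^{-1}\mathbb Z^d\cap\Omega$. There are absolute constants $c,\gamma_0>0$ such that, for $\gamma\ge\gamma_0$ and $1\le m\le\min\{n,c\gamma^2\}$, the first $m$ centers lie on the $\xi$-axis and*
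$$\max_\Xi|f-f^m|\ge1/5.$$

*Proof.* Put $\varepsilon=\sqrt2/\gamma\le1/2$. The functions $e^{-\varepsilon^2|x|^2/2}(\varepsilon x)^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$, and the Taylor series of the cosine shows that $f\in\mathcal H$. The first center is $0$.

Suppose $X_m$ lies on the axis. Then $f^m(x)=e^{-\varepsilon^2|x|^2/2}s(\xi)$, where $s$ is a combination of the functions $e^{\varepsilon^2\xi_j\xi}$ and $s(0)=1$. The error at $(0,1,0,\dots,0)$ is therefore $e^{-\varepsilon^2/2}/4\ge1/5$. It remains to show that the next center lies on the axis.

Put $r(\xi)=\cos(\pi\xi/2)-s(\xi)$ and $Q(\xi)=e^{\varepsilon^2\xi^2/2}P_{X_m}(\xi,0)$. The product form of $K$ gives
$$G_m(x)=\frac{(r(\xi)-\eta_1^2/4)^2}{Q(\xi)^2+e^{\varepsilon^2\xi^2}(e^{\varepsilon^2|\eta|^2}-1)}.$$
Let $g^2$ be the largest gain among the training points on the axis, so that $|r|\le gQ$ at these points. For $x\in\Xi$ with $\eta\ne0$ we obtain
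$$G_m(x)\le\frac{g^2Q^2+|\eta|^2(gQ/2+1/16)}{Q^2+\varepsilon^2|\eta|^2}.$$
Since $0\in X_m$, we have $Q\le(e^{\varepsilon^2}-1)^{1/2}\le1.1\,\varepsilon$. Hence $G_m(x)<g^2$ as soon as $g\varepsilon\ge0.9$. For $m=1$ this holds because $r(1)=-1$.

Let $m\ge2$. Every $v\in\mathcal H$ satisfies $|\partial_\xi^mv|\le\varepsilon^m\sqrt{2^mm!}\,\|v\|$. The error formula for polynomial interpolation then gives, as in [4, 15],
$$Q\le2(2\sqrt2\,\varepsilon)^m/\sqrt{m!}.$$

To bound $r$ from below, let $\delta=\lfloor n/m\rfloor/n\in[\frac1{2m},\frac1m]$, and let $T_\delta$ be the shift by $\delta$. The operator $D=\prod_{j=1}^m(T_\delta-e^{\varepsilon^2\xi_j\delta})$ annihilates $s$, and the moduli of its coefficients sum to at most $3^m$. It multiplies $e^{i\pi\xi/2}$ by a number $Z$ with $|Z|\ge\sin^m(\pi\delta/2)\ge\delta^m$. Now $Dr(0)=\operatorname{Re}Z$ and $Dr(-1)=\operatorname{Im}Z$, and both involve only training points. So $|r|\ge\frac12(6m)^{-m}$ at some training point.

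Together these bounds give
$$g\ge\frac14\Big(\frac{c_0}{\varepsilon\sqrt m}\Big)^m,\qquad c_0=\frac1{12\sqrt{2e}}.$$
For $2\le m\le c_0^2/(4\varepsilon^2)$ the base is at least $2$, so
$$g\ge\frac{c_0^2}{4\varepsilon^2}\cdot\frac{2^{m-2}}m\ge\frac{c_0^2}{8\varepsilon^2}.$$
This exceeds $1/\varepsilon$ for small $\varepsilon$. □

All derivatives of this target stay bounded on $\Omega$ as $\gamma\to\infty$. Its native norm grows, so there is no conflict with the convergence bounds of [14].

## 4 Analytical comparison of VKOGA and WSOGA2

We return to $d=q=1$, with $\Omega=[-R,R]$ and $K(x,y)=e^{-(x-y)^2/\gamma^2}$. Put
$$d_m=(\sqrt2/\gamma)^m/\sqrt{m!}.$$
Part 1 of the next lemma is known with a factor $e^{O(m)}$ from [15, Theorem 2]. That precision cannot separate the two algorithms.

**Lemma 4 (Gaussian remainders)** *Let $\kappa=\kappa_X(0,0)$. As $m\to\infty$, uniformly in $X\in\Omega^m$ and $x,y\in\Omega$:*

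1. $\|u_y^X\|=d_me^{o(m)}$;
2. *$\kappa_X(x,y)=\kappa(1+o(1))$, with $\kappa\to0$ and $\log\kappa=o(m)$;*
3. *$k_X(x,y)=1+o(1)$ and $\partial_xk_X(x,y)=\kappa^2(y-x)(1+o(1))$.*

*Proof.* By definition, $\|u_y^X\|$ is the supremum of $|(v/\omega_X)(y)|/\|v\|$ over $0\neq v\in Z_X$. Move one center from $x$ to $x'$, and replace $v$ by $v+(x-x')v/(\cdot-x)$. This leaves $v/\omega_X$ unchanged and increases the norm by at most the factor $1+\delta_m|x-x'|$. So $\log\|u_y^X\|$ is $\delta_m$-Lipschitz in each center, and $\delta_m\to0$ by Lemma 2.

When all centers equal $y$, the orthonormal basis from the proof of Theorem 4, translated to $y$, gives $\|u_y^X\|=d_m$. This proves part 1, and hence $\log\kappa=o(m)$.

It also follows that $\log\kappa_X(x,y)$ is $\delta_{m+1}$-Lipschitz in $x$, and by symmetry in $y$. With Lemma 3 and (2) this proves part 2. Part 3 follows from $k_X(x,x)=1$ and from differentiating $k_X^2=1-(x-y)^2\kappa_X^2$. □

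The experiments in [14] use finite sums of Gaussians as targets. Two terms already produce a zigzag that resembles the one Akaike [1] found for steepest descent.

**Theorem 5 (Exponential loss against WSOGA2)** *Let $f=c_1K(y_1,\cdot)+c_2K(y_2,\cdot)$ with*
$$c_1c_2\ne0,\qquad -R<y_1<y_2<R,\qquad 0<y_1+y_2<R.$$

1. *Every run of Algorithm 2 is infinite. From some step on, its centers alternate between $R$ and interior points converging to $z=y_1+y_2-R$. Moreover,*
$$\lim_{m\to\infty}\big(\|f-f^m\|/d_m\big)^{1/m}=\sqrt{(R-y_1)(R-y_2)}.$$
2. *Every run of WSOGA2 either terminates with error zero or satisfies*
$$\limsup_{m\to\infty}\big(\|f-f^m\|/d_m\big)^{1/m}\le R/2.$$

*Proof.* For any choice of centers,
$$f-f^m=\alpha_1\psi_{y_1}^{X_m}+\alpha_2\psi_{y_2}^{X_m},\qquad\alpha_j=c_j\,\omega_{X_m}(y_j)\|u_{y_j}^{X_m}\|.$$
Put $M=|\alpha_1|+|\alpha_2|$ and $\sigma=\alpha_1+\alpha_2$. Lemma 4 gives, uniformly on $\Omega$,
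$$h_m(x)=\sigma+o(M),\qquad h_m'(x)=\kappa^2\big(\alpha_1y_1+\alpha_2y_2-\sigma x+o(M)\big). \tag{8}$$

*Step 1: Algorithm 2 never selects $y_1$ or $y_2$.* Suppose $x_m$ is the first center among these two points, say $x_m=y_1$. By (3), $f-f^m$ has $m+1$ real zeros, counted with multiplicity. However, $e^{x^2/\gamma^2}(f-f^m)$ is a nontrivial combination of $m+1$ functions $x^je^{\lambda x}$, with consecutive powers $j=0,1,\dots$ for each real $\lambda$. Such a combination has at most $m$ real zeros. So neither point is selected, the run is infinite, and $\alpha_1\alpha_2\ne0$.

*Step 2: the limiting dynamics.* Put
$$\Lambda(x)=\frac{y_2-x}{y_1-x},\qquad \rho_m=-\frac{\alpha_1}{\alpha_2}=\Lambda(\zeta_m),\qquad\zeta_m=\frac{\alpha_1y_1+\alpha_2y_2}{\sigma}\in\mathbb R\cup\{\infty\}.$$
Step $m+1$ multiplies $\alpha_j$ by $(y_j-x_{m+1})\kappa_{X_m}(x_{m+1},y_j)$. Hence
$$\rho_{m+1}=(1+o(1))\,\rho_m/\Lambda(x_{m+1}). \tag{9}$$
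By (8), the following statements hold along any subsequence.

(i) If $x_m$ is interior, then $h_m(x_m)=0$, so $\rho_m\to1$.

(ii) If $\rho_m\to1$, then $h_m'=\alpha_2\kappa^2(y_2-y_1+o(1))$. So $h_m$ is strictly monotone and $x_{m+1}=\pm R$ for large $m$.

(iii) If $\zeta_m\to\zeta\in\mathbb R$, then $M=O(|\sigma|)$ and $h_m'/h_m=\kappa^2(\zeta-x+o(1))$. So $x_{m+1}$ tends to the point of $\Omega$ nearest to $\zeta$.

Note that $-R<z<\min\{0,y_1\}$ and $\Lambda(z)=1/\Lambda(R)$. Let $J=(-R,z/2]$, and suppose $x_m\in J$ for a large $m$. By (i) and (ii), $|h_m(x)|$ is proportional to $|x-x_m|(1+o(1))$, so $x_{m+1}=R$. Then $\rho_{m+1}=\Lambda(z)+o(1)$ by (9), and $x_{m+2}=z+o(1)\in J$ by (iii). The asserted alternation follows once we know that $J$ is visited at arbitrarily late steps.

*Step 3: the run visits $J$.* Suppose $x_m\notin J$ for all large $m$. Put $A=\log\Lambda(z)$ and $B=\log\Lambda(-R)$, so that $A>B>0$. The ranges $[-A,0)$, $(0,B]$ and $(B,A]$ of $\log\Lambda(\zeta)$ correspond to $\zeta\ge R$, $\zeta\le-R$ and $-R<\zeta\le z$, respectively.

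Along some subsequence $m_i$, the numbers $\log\rho_{m_i}$ converge to a point $\ell_0\in[-A,B]$. This follows from (i) if infinitely many centers are interior, and from (iii) otherwise. By a diagonal argument we may assume that $x_{m_i+j}$ converges for every $j\ge1$.

By (ii), (iii) and (9), the limits $\ell_j=\lim_i\log\rho_{m_i+j}$ exist inductively, and each transition has one of the forms
$$\ell_{j+1}=\ell_j+A\ \text{ with }\ell_j\le0,\qquad\qquad \ell_{j+1}=\ell_j-B\ \text{ with }\ell_j\ge0.$$
All $\ell_j$ remain in $[-A,B]$, since a value in $(B,A]$ would produce centers in $J$ by (iii). As $A>B$, the second transition must occur twice in a row. This is possible only as $B\to0\to-B$.

So along a subsequence we have $\rho_{m-1}\to e^B$, $\rho_m\to1$, and $x_m,x_{m+1}\to-R$. Since $J$ is avoided, $x_m=x_{m+1}=-R$. Replacing $f$ by $-f$ if necessary, assume $\alpha_2<0$ at step $m-1$. Then $h_{m-1}>0$, and its maximum is at $-R$, so $h_{m-1}'(-R)\le0$. By (3), $h_m(-R)\le0$.

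The coefficient $\alpha_2$ is still negative at step $m$, so $h_m$ is strictly decreasing by (ii). Hence $|h_m|$ is maximal only at $R$. This contradicts $x_{m+1}=-R$.

*Step 4: the error of Algorithm 2.* We have
$$|\alpha_1|\sqrt{1-k_{X_m}(y_1,y_2)^2}\le\|f-f^m\|\le M,$$
and the square root is $e^{o(m)}$ by (2) and Lemma 4. For $j=1,2$ the alternation gives
$$|\omega_{X_m}(y_j)|^{1/m}\to\sqrt{(R-y_j)(y_j-z)}=\sqrt{(R-y_1)(R-y_2)}.$$
Together with Lemma 4 this proves part 1.

*Step 5: the error of WSOGA2.* Consider an infinite run and write $\omega_m=\omega_{X_m}$. The next center maximizes
$$|f-f^m|(x)=|\omega_m(x)|\,\|u_x^{X_m}\|\,|h_m(x)|.$$
By Markov's inequality, $|\omega_m|\ge\|\omega_m\|_\infty/2$ on some interval $I\subset\Omega$ of length $R/(2m^2)$. By (8), either $|h_m|\ge cM$ on $\Omega$ or $|h_m'|\ge c\kappa^2M$ on $\Omega$. In both cases $\max_I|h_m|\ge Me^{-o(m)}$, while $|h_m|\le M$ everywhere. Therefore
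$$|\omega_m(x_{m+1})|\ge e^{-o(m)}\|\omega_m\|_\infty.$$

The centers thus form a pseudo-Leja sequence in the sense of [2], and we conclude by a standard argument. Put $t_m=\log(\|\omega_m\|_\infty/(R/2)^m)$. Then $t_0=0$, $t_{m+1}\le t_m+\log4$, and $t_m\ge0$ by Chebyshev's theorem.

The product $\prod_{j\le m}|\omega_j(x_{j+1})|$ is the modulus of a Vandermonde determinant. Since $\Omega$ has transfinite diameter $R/2$, it is at most $(R/2)^{m(m+1)/2}e^{o(m^2)}$. Hence
$$\frac{t_m^2}{2\log4}\le\sum_{j\le m}t_j=o(m^2),$$
so $t_m=o(m)$. Finally $\|f-f^m\|\le M\le\|\omega_m\|_\infty d_me^{o(m)}$, which proves part 2. □

*Remark 3* If $y_2\le R/2$, the VKOGA error exceeds the WSOGA2 error by a factor of at least $\theta^me^{-o(m)}$, where
$$\theta=2\sqrt{(R-y_1)(R-y_2)}/R>1.$$
As $y_1,y_2\to0$, we have $\theta\to2$. Both errors still decay superexponentially. The centers accumulate at two points, neither of which is a true center, although $f\in\mathcal H$. So for the Gaussian kernel, clustering alone does not show that a target lies outside the native space.

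## 5 Conclusion & Perspectives

We have identified three limits on improving the results of [14]. The boundedness of the gain function cannot be upgraded to the existence of a maximum among new centers. For the Gaussian kernel on an interval, this fails for every scalar target that is not a finite expansion. The one-step advantage of the VKOGA over WSOGA2 does not extend to equal expansion sizes, even for sums of two Gaussians and with Hermite steps allowed. In several dimensions, flat kernels drive the centers onto a line in exact arithmetic, so a more stable basis cannot remove this effect.

Our breakdown theorem is restricted to $d=q=1$, and we proved sharpness of $L_\beta$ only for the hyperbolic secant kernel. We do not know the exact threshold for inverse multiquadrics, or whether a Gaussian of fixed width admits infinite scalar runs for $d\ge2$.
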